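\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Non asymptotic minimax rates of sparse signal detection\\ in the best and in the worst orthonormal basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ independent Gaussian variables with known variances $\sigma_j^2$, and test that their mean is zero against means that are $k$-sparse in a known orthonormal basis. We ask how far the minimax separation rate in $l_2$ norm can move when the basis varies. For arbitrary variances, the coordinate basis, which is the singular basis of the associated inverse problem, is the least favourable one up to a constant. In the other direction, we prove a lower bound that holds in every basis when $k\geq2$. For $\sigma_j=j^t$ we determine the rate in the best basis up to constants, for all $t\geq0$ and $2\leq k\leq n$, and show that a random basis attains it. A change of basis can improve the rate by an unbounded factor if and only if $t\geq1/4$. For $\sigma_j=e^{\gamma j}$ and fixed $k\geq2$, it brings the squared rate from $e^{2\gamma n}$ down to $n^{1+o(1)}$.
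\end{abstract}

\section{Introduction}

Suppose that one observes
\begin{equation}\label{mod}
Y_j=\theta_j+\sigma_j\epsilon_j,\qquad 1\leq j\leq n,
\end{equation}
with independent standard Gaussian errors $\epsilon_j$ and known noise levels $0<\sigma_1\leq\dots\leq\sigma_n$. A linear inverse problem with white noise takes this form after a singular value decomposition (SVD), the singular values being proportional to $1/\sigma_j$. Laurent, Loubes and Marteau \cite{LLM} bounded the minimax rate for testing ``$\theta=0$'' against vectors with at most $k$ non-zero coordinates, that is, against signals that are sparse in the SVD basis. This basis is determined by the operator, and the signal may well be sparse in another one. We study how much better, and how much worse, the rates can then be.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The minimax rate of testing over $\F\subset\R^n$ is
$$\rho(\F)=\inf_{\Phi_\alpha}\ \inf\Big\{\rho>0:\ \inf_{\theta\in\F,\ \|\theta\|\geq\rho}\PP_\theta(\Phi_\alpha=1)>1-\beta\Big\},$$
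where $\Phi_\alpha$ ranges over the level-$\alpha$ tests and $\|\cdot\|$ is the $l_2$ norm. For an orthogonal $n\times n$ matrix $U$, put
$$\rho_k(U)=\rho\big(\{Ux:\ x\mbox{ has at most $k$ non-zero coordinates}\}\big).$$
The tests may depend on $U$ and $k$. Our subject is the pair of quantities $\sup_U\rho_k(U)$ and $\inf_U\rho_k(U)$. Equivalently, we look for the hardest and the easiest noise covariance with a prescribed spectrum.

The supremum is always of the order of $\rho_k(\Id)$, the rate studied in \cite{LLM}. The infimum can be far smaller. For instance, if $\sigma_j=j^t$ with $t>1/2$ and $2\leq k\leq n$, then
$$\sup_U\rho_k^2(U)\asymp n^{2t}k\ln\Big(1+\frac{\sqrt n}{k}\Big),\qquad
\inf_U\rho_k^2(U)\asymp n\Big(k\ln\frac{en}{k}\Big)^{2t-1/2}.$$
Theorem \ref{mild} gives the answer for every $t\geq0$, with transitions at $t=1/4$ and $t=1/2$. The main difficulty is the lower bound. In an arbitrary basis, we must build a prior on sparse vectors that nearly vanishes on the precise coordinates and remains well spread on the others.

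The non asymptotic theory for equal variances is due to Baraud \cite{Bar}, following Ingster \cite{Ing}, and was completed by Collier, Comminges and Tsybakov \cite{CCT}. For $U=\Id$, the gaps left in \cite{LLM} were closed by Chhor, Mukherjee and Sen \cite{CMS}. Ingster, Sapatinas and Suslina \cite{ISS} treat $l_p$-bodies, also in the SVD basis. Sparse detection under correlated noise has been solved for particular structures, such as decaying correlations \cite{HJ} and equicorrelation \cite{KG}. In regression, \cite{ITV,ACP,Ver} obtain detection rates for random or weakly coherent designs, and \cite{Ver} considers the worst design for the prediction distance.

The closest lower bound valid for every design that we know of is due to Arias-Castro \cite{AC}. In our notation it is of order $n/\sum_j\sigma_j^{-2}$. Cand\`es and Davenport \cite{CD} give a bound of the same kind for estimation. These bounds see the spectrum only through a trace, and in the example above the bound of \cite{AC} is of order $n$ whatever $k$. To our knowledge, neither extreme rate for a prescribed spectrum had been determined.

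Section 2 states the general lower bound and Section 3 the upper bounds. Section 4 derives the rates for mildly and severely ill-posed problems. The proofs are in Section 5, except for one lemma that is left to the Appendix.

\medskip
We use the following notation throughout:
$$\omega_j=\sigma_j^{-2},\qquad m=k\ln(en/k).$$
The quantity $m$ increases with $k$ and satisfies $k\vee\ln(en)\leq m\leq n$ and $\binom nk\leq e^m$. The letters $c$ and $C$ stand for positive constants that may change from line to line. They depend only on $\alpha$, $\beta$ and on the parameters $K,t,\gamma$ when these are present. We write $a\asymp b$ for $cb\leq a\leq Cb$. A \emph{random basis} is a matrix $U$ drawn from the Haar measure and then held fixed.

\section{Lower bounds}

For a non-empty set $I\subset\{1,\dots,n\}$, define
$$S(I)=\sum_{j\in I}\omega_j,\qquad F(I)=\Big(\sum_{j\in I}\omega_j^2\Big)^{1/2},\qquad
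R_k(I)=\frac{nk}{S(I)}\ln\pa{1+\frac{S(I)}{kF(I)}},$$
and set $R_k(\emptyset)=+\infty$. The last expression is a decreasing function of each of $S(I)$ and $F(I)$. Moreover,
\begin{equation}\label{Rmin}
R_k(I)\geq\ln2\,\pa{\frac{nk}{S(I)}\wedge\frac n{F(I)}}.
\end{equation}

\begin{theo}\label{low}
Let $2\leq k\leq n$. Let $D\in\{0,\dots,n\}$ and $\tau>0$ satisfy
\begin{equation}\label{budget}
\sum_{j=1}^D\ln\pa{1+\frac{\omega_j}{\tau}}\leq\frac m{45},
\end{equation}
and split $\{D+1,\dots,n\}$ into two possibly empty sets $I_1$ and $I_2$. Then, for every orthogonal matrix $U$,
$$\rho_k^2(U)\geq c\,\Big[\frac{n}{\tau\sqrt m}\wedge R_k(I_1)\wedge R_k(I_2)\Big].$$
\end{theo}

\noindent{\bf Comments:}
\begin{enumerate}
\item Taking $D=0$ and $\tau\to0$ gives $\rho_k^2(U)\geq cR_k(\{1,\dots,n\})$. This is the homoscedastic bound of \cite{Bar}, with the harmonic mean $n/S$ as the variance and $(S/F)^2$ as the dimension.
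\item The gain comes from $D>0$. The sparse sign vectors have entropy of order $m$. This entropy can be spent to lower the precisions $\omega_1,\dots,\omega_D$ to the level $\tau$, and the left-hand side of (\ref{budget}) is the cost of doing so.
\item The prior is built from the difference of two independent draws from one posterior distribution. Such pairs are a standard tool in Bayesian statistical physics \cite{ZK}. Here they replace the packing arguments which produce a single sparse vector close to the kernel of a matrix \cite{FPRU,Ver}.
\end{enumerate}

\section{Upper bounds}

\subsection{An arbitrary basis}
For $\lambda\geq0$, let
$$\nu(\lambda)=\Big(\sum_{j=1}^n\sigma_j^4e^{-\lambda^2/\sigma_j^2}\Big)^{1/2},\qquad
Q_k=\inf_{\lambda\geq0}\big[k\lambda^2+\nu(\lambda)\big].$$
Theorem 1(i) of \cite{CMS}, applied with the $l_2$ norm and total error $\alpha+\beta$, gives
\begin{equation}\label{cms}
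\rho_k^2(\Id)\geq c\,Q_k\qquad\mbox{for all variances and all }1\leq k\leq n.
\end{equation}
Thresholded quadratic statistics are used in \cite{CCT,CMS} for independent coordinates. We take the smooth version
$$\Xi=\sum_{i=1}^n\big(|(U^\top Y)_i|-2\lambda\big)_+^2 .$$

\begin{theo}\label{worst}
Let $1\leq k\leq n$, $\lambda\geq0$, and let $U$ be orthogonal. The test that rejects when $\Xi-\EE_0\Xi>3\nu(\lambda)/\sqrt\alpha$ has level $\alpha$. Its power exceeds $1-\beta$ at every $\theta=Ux$ with $x$ $k$-sparse and $\|\theta\|^2\geq C[k\lambda^2+\nu(\lambda)]$. Consequently, for arbitrary variances,
$$\sup_U\rho_k^2(U)\asymp\rho_k^2(\Id)\asymp Q_k .$$
\end{theo}

In particular, the upper bounds of \cite{LLM} on the $l_2$ rate over sparse vectors remain true in every orthonormal basis, up to constants.

\subsection{A random basis}
We cap the precisions at a rank of order $m$:
$$D_k=n\wedge\lceil4000\,m\rceil,\qquad\bar\omega_j=\omega_j\wedge\omega_{D_k},\qquad
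\bar S=\sum_{j=1}^n\bar\omega_j,\qquad\bar F=\Big(\sum_{j=1}^n\bar\omega_j^2\Big)^{1/2}.$$
Let $\Phi^{(1)}_\alpha$ reject when $\sum_j\bar\omega_j^2Y_j^2$ exceeds its $1-\alpha$ quantile under $\PP_0$. Next, put $Z=(Y_j/\sigma_j)_{j\leq n}$, and let $\Pi_J$ be the orthogonal projection onto the span of the columns of $\diag(1/\sigma_j)U$ indexed by $J$. Let $\Phi^{(2)}_\alpha$ reject when
$$\max_{|J|=k}\|\Pi_JZ\|>\sqrt k+\sqrt{2m+2\ln(1/\alpha)} .$$

\begin{theo}\label{rand}
Let $1\leq k\leq n$. Both tests have level $\alpha$. With probability at least $1-e^{-m}$, a random basis $U$ has the following property. For every $\theta=Ux$ with $x$ $k$-sparse, the power of $\Phi^{(1)}_\alpha$ exceeds $1-\beta$ if $\|\theta\|^2\geq Cn/\bar F$, and that of $\Phi^{(2)}_\alpha$ exceeds $1-\beta$ if $\|\theta\|^2\geq Cmn/\bar S$. For such a basis,
$$\rho_k^2(U)\leq C\pa{\frac n{\bar F}\wedge\frac{mn}{\bar S}}.$$
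\end{theo}

\begin{cor}\label{reg}
Assume that $\sigma_j/\sigma_i\leq K(j/i)^t$ for all $i\leq j$, where $K\geq1$ and $t\geq0$. For $2\leq k\leq n$,
$$c\pa{\frac n{\bar F}\wedge\frac{kn}{\bar S}}\leq\inf_U\rho_k^2(U)\leq C\pa{\frac n{\bar F}\wedge\frac{mn}{\bar S}}.$$
\end{cor}

\noindent{\bf Comments:}
\begin{enumerate}
\item The two sides in Corollary \ref{reg} differ by a factor at most $C\ln(en/k)$. They are of the same order when $k\geq\bar S/\bar F$.
\item The test $\Phi^{(1)}_\alpha$ is a weighted form of the quadratic test of \cite{LLM} and does not use $U$. The test $\Phi^{(2)}_\alpha$ requires an exhaustive search. In the next section it is needed only for $t=1/2$.
\end{enumerate}

\section{Minimax rates for mildly and severely ill-posed problems}

Multiplying all the $\sigma_j$ by $\sigma$ multiplies the squared rates by $\sigma^2$, so we leave this factor out.

\subsection{Polynomially increasing variances}

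\begin{theo}\label{mild}
Let $\sigma_j=j^t$ with $t\geq0$, let $2\leq k\leq n$, and put $\Psi=n^{2t}k\ln(1+\sqrt n/k)$. Then $\sup_U\rho_k^2(U)\asymp\rho_k^2(\Id)\asymp\Psi$, and $\inf_U\rho_k^2(U)$ has the order given in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lc}
\hline
{\bf Degree of ill-posedness}&{\bf Squared rate in the best basis}\\
\hline
$0\leq t<1/4$&$\Psi$\\
$t=1/4$&$\Psi\wedge\big(n/\sqrt{\ln(en/k)}\big)$\\
$1/4<t<1/2$&$\Psi\wedge\big(n\,m^{2t-1/2}\big)$\\
$t=1/2$&$n\,(k\wedge\sqrt m)$\\
$t>1/2$&$n\,m^{2t-1/2}$\\
\hline
\end{tabular}
\end{center}
A random basis attains this order with probability at least $1-e^{-m}$.
\end{theo}

\noindent{\bf Comments:}
\begin{enumerate}
\item For $t<1/4$ all bases have the same rate, although $\sigma_n/\sigma_1$ is unbounded when $t>0$. At $t=1/4$ one can gain a factor $\sqrt{\ln n}$ in the squared rate.
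\item Let $1/4<t<1/2$ and $k\asymp n^\delta$. The gain is a power of $n$ exactly when $(2-4t)/(3-4t)<\delta<1$.
\item In the SVD basis, sparsity stops helping at $k\asymp\sqrt n$, where the dense rate $n^{2t+1/2}$ is reached. For $t\geq1/4$, in the best basis, it helps for every $k=o(n)$.
\item The restriction $k\geq2$ is needed. If the first row of $U$ is constant, the test based on $Y_1$ alone gives $\rho_1^2(U)\leq Cn$, which is below the last line of the table.
\end{enumerate}

\subsection{Exponentially increasing variances}

\begin{theo}\label{severe}
Let $\sigma_j=e^{\gamma j}$ with $\gamma>0$, and let $2\leq k\leq n$. Then $\sup_U\rho_k^2(U)\asymp e^{2\gamma n}$, whereas
$$c\pa{e^{2\gamma k}\vee n\,e^{c\sqrt m}}\leq\inf_U\rho_k^2(U)\leq C\,n\,e^{2\gamma k+C\sqrt m}.$$
A random basis satisfies the upper bound with probability at least $1-e^{-m}$.
\end{theo}

It was observed in \cite{LLM} that sparsity does not improve the rate for these variances when $U=\Id$. In most bases the improvement is exponential. For $2\leq k\leq\ln n$ and $n$ large, the logarithm of $\inf_U\rho_k^2(U)/n$ is of order $\sqrt{k\ln n}$. We do not determine the constant in this exponent.

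\section{Proofs}

\subsection{Proof of the lower bounds}

A tilde denotes an independent copy. A random vector $\theta$ is called symmetric if $-\theta$ has the same law. For such a prior, the second moment under $\PP_0$ of the likelihood ratio is $\EE\cosh(\sum_j\omega_j\theta_j\tilde\theta_j)$. The classical second moment bound \cite[Section 7.1]{Bar} therefore reads as follows.

\begin{lemma}\label{second}
Let $\theta$ be a symmetric random vector with values in $\F$ and $\|\theta\|\geq\rho$. If
$$\EE\cosh\Big(\sum_j\omega_j\theta_j\tilde\theta_j\Big)-1\leq4(1-\alpha-\beta)^2,$$
then $\rho(\F)\geq\rho$.
\end{lemma}

\subsubsection{Resampling from a posterior}

\begin{lemma}\label{resample}
Let $x$ be a symmetric random vector taking finitely many values, and let $P$ be a matrix. Let $v_j\geq\EE(Px)_j^2$ and $\tau_j>0$, and put $H=\sum_j\ln(1+v_j/\tau_j)$. There exists $x'$ such that $(x,x')$ is exchangeable and, with $z=x-x'$:
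\begin{itemize}
\item[(a)] $\EE\varphi(x,x')\leq H/2+\ln\EE e^{\varphi(x,\tilde x)}$ for every function $\varphi$;
\item[(b)] $\EE e^{\ps{u}{Pz}}\leq\exp(2\sum_j\tau_ju_j^2)$ for every vector $u$;
\item[(c)] $\EE\sum_j(Pz)_j^2/\tau_j\leq2H$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Set $W_j=(Px)_j+\sqrt{\tau_j}\,g_j$, with $g$ standard Gaussian and independent of $x$. Given $W$, draw $x'$ from the conditional law of $x$, independently of $x$. The pair $(x,x')$ is exchangeable.

Write $\MI$ for mutual information. Data processing and the Gaussian maximum entropy bound give $\MI(x;x')\leq\MI(x;W)\leq H/2$. Then (a) is the Donsker--Varadhan inequality.

The pair $(x',W)$ has the law of $(x,W)$. Hence $W_j=(Px')_j+\sqrt{\tau_j}\,g_j'$ with $g'$ standard Gaussian, and $(Pz)_j=\sqrt{\tau_j}(g'_j-g_j)$. The Cauchy--Schwarz inequality gives (b).

Finally, comparison with the best linear estimator based on $W_j$ gives
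$$\EE(Pz)_j^2=2\,\EE\,\mathrm{Var}\big((Px)_j\mid W\big)\leq\frac{2v_j\tau_j}{v_j+\tau_j}\leq2\tau_j\ln(1+v_j/\tau_j),$$
which proves (c). \hfill$\square$

\subsubsection{A lower bound for an orthonormal family}

From now on, $\eta=(1-\alpha-\beta)^2/2800$.

\begin{lemma}\label{core}
Let $U'$ be an $n\times N$ matrix with orthonormal columns, let $1\leq q\leq N$, and put $h=q\ln(eN/q)$. Let $T_0$ consist of the first $D$ rows of $\diag(1/\sigma_j)U'$ and $T_1$ of the other rows. Denote by $w_j$ the squared norm of the $j$-th row of $T_0$, and put $M=T_1^\top T_1$. Suppose that $a,\tau>0$ satisfy
\begin{itemize}
\item[(i)] $\sum_{j\leq D}\ln(1+w_j/\tau)\leq h/15$;
\item[(ii)] $a^2(q/N)\,\tau\sqrt h\leq\eta$;
\item[(iii)] $(q/N)^2\sum_{i,l}\big(\cosh(8a^2M_{il})-1\big)\leq\eta^2$.
\end{itemize}
Then the set $\F$ of linear combinations of at most $2q$ columns of $U'$ satisfies $\rho^2(\F)\geq qa^2/4$.
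\end{lemma}

\noindent{\bf Proof.} \emph{Construction.} Put $\kappa_i=(q/N)\sum_l(\cosh(8a^2M_{il})-1)$. By (iii), $\sum_i\kappa_i\leq\eta^2N/q$, so at most $4\eta^2N/q$ indices have $\kappa_i>1/4$. This bound is less than $1$ if $N<2q$, and is always at most $N/2$. Hence at least $q\vee(N/2)$ indices have $\kappa_i\leq1/4$. Among them choose $q$ disjoint blocks of a common size $B\geq1\vee N/(4q)$, and call $\mathcal G$ their union.

Let $x\in\R^N$ have exactly one non-zero entry in each block, equal to $\pm1$, and vanish outside $\mathcal G$. The positions and signs are independent and uniform. Then $\EE(T_0x)_j^2\leq w_j/B$. Apply Lemma \ref{resample} with $P=T_0$, $v_j=w_j/B$ and $\tau_j=\tau/B$. By (i), $H\leq h/15$. The vector $z=x-x'$ is symmetric and $2q$-sparse.

\emph{The norm of $z$.} Since $(2B+1)^3\geq9N/(2q)\geq eN/q$, we have $h\leq3q\ln(2B+1)$. Let $\Delta$ be the number of blocks on which $x$ and $x'$ differ. In (a), take for $\varphi$ the number of agreeing blocks multiplied by $\ln(2B+1)$. Then $\EE e^{\varphi(x,\tilde x)}=2^q$, so that
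$$\EE(q-\Delta)\leq\frac{h/30+q\ln2}{\ln(2B+1)}\leq\Big(\frac1{10}+\frac{\ln2}{\ln3}\Big)q\leq\frac{3q}4 .$$
Since $\Delta\leq q$, we get $\PP(\Delta\geq q/8)\geq1/7$. As $\|z\|^2\geq2\Delta$,
\begin{equation}\label{norm}
\PP(\|z\|^2\geq q/4)\geq1/7 .
\end{equation}

\emph{Two Laplace transforms.} By Cauchy--Schwarz and the independence of the blocks of $x$,
\begin{equation}\label{lap}
\EE e^{\ps uz}\leq\EE e^{2\ps ux}\leq\exp\Big(\frac1B\sum_{i\in\mathcal G}(\cosh(2u_i)-1)\Big)\qquad\mbox{for all }u\in\R^N.
\end{equation}
Define the even functions
$$G_0(y)=\frac{8a^4\tau}B\|T_0y\|^2,\qquad G_1(y)=\frac1B\sum_{i\in\mathcal G}\big(\cosh(4a^2(My)_i)-1\big).$$
Property (b) and (\ref{lap}) show that, for fixed $y$,
\begin{equation}\label{cond}
\EE\cosh\big(2a^2\ps{T_sz}{T_sy}\big)\leq e^{G_s(y)},\qquad s=0,1.
\end{equation}
Recall that $1/B\leq4q/N$. By (c) and (ii),
$$\EE G_0(z)\leq\frac{16}{15}\Big(\frac{a^2\tau}B\Big)^2h\leq18\eta^2 .$$
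For $i\in\mathcal G$, a second use of (\ref{lap}) gives $\EE\cosh(4a^2(Mz)_i)\leq e^{4\kappa_i}\leq1+8\kappa_i$. Hence $\EE G_1(z)\leq32\eta^2$.

\emph{Conclusion.} The set $\mathcal A=\{y:\|y\|^2\geq q/4,\ G_0(y)+G_1(y)\leq\eta\}$ is symmetric. By (\ref{norm}) and Markov's inequality, $\PP(z\in\mathcal A)\geq1/7-50\eta\geq1/8$. Let $\theta$ have the law of $aU'z$ given $z\in\mathcal A$. The function $\cosh-1$ is non-negative and convex, so (\ref{cond}) yields
\begin{align*}
\EE\cosh\Big(\sum_j\omega_j\theta_j\tilde\theta_j\Big)-1
&\leq64\cdot\frac12\sum_{s=0}^1\EE\Big[\big(\cosh(2a^2\ps{T_sz}{T_s\tilde z})-1\big)\mathbf 1_{\tilde z\in\mathcal A}\Big]\\
&\leq64(e^\eta-1)\leq128\eta .
\end{align*}
Lemma \ref{second} completes the proof. \hfill$\square$

\subsubsection{Proof of Theorem \ref{low}}

Let $r$ be the minimum in the statement, and put $a^2=\eta r/(64k)$ and $q=\lfloor k/2\rfloor\geq k/3$. For $s=1,2$, the positive semi-definite matrix $M^{(s)}=U^\top\diag(\omega_j\mathbf 1_{j\in I_s})U$ has trace $S(I_s)$ and Hilbert--Schmidt norm $F(I_s)$, both being zero if $I_s$ is empty. Let $U'$ consist of the columns $i$ of $U$ such that $M^{(s)}_{ii}\leq4S(I_s)/n$ for both values of $s$. There are $N\geq n/2$ of them.

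It follows that $q/N\leq k/n$ and $m/3\leq h\leq m$. Since $w_j\leq\omega_j$, condition (i) of Lemma \ref{core} follows from (\ref{budget}). Condition (ii) follows from $r\leq n/(\tau\sqrt m)$.

The matrix $M$ is the restriction of $M^{(1)}+M^{(2)}$ to the retained indices. By convexity, it suffices to prove (iii) with $2M^{(s)}$ in place of $M$, for each non-empty $I_s$. Write $S=S(I_s)$ and $F=F(I_s)$. For retained indices $i,l$,
$$|16a^2M^{(s)}_{il}|\leq d:=\frac{64a^2S}n\leq\eta\ln\Big(1+\frac S{kF}\Big).$$
In particular $e^d-1\leq\eta S/(kF)$. The function $(\cosh u-1)/u^2$ increases with $|u|$, and $\cosh d-1\leq(e^d-1)^2$. Summing over the retained indices,
$$\frac{q^2}{N^2}\sum_{i,l}\big(\cosh(16a^2M^{(s)}_{il})-1\big)
\leq\frac{k^2}{n^2}\,(16a^2F)^2\,\frac{\cosh d-1}{d^2}
\leq\Big(\frac{kF}{4S}\Big)^2(e^d-1)^2\leq\eta^2 .$$
Lemma \ref{core} gives $\rho_k^2(U)\geq qa^2/4\geq\eta r/768$. \hfill$\square$

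\subsection{Proof of the upper bounds}

\subsubsection{Proof of Theorem \ref{worst}}

Write $U^\top Y=x+\xi$, where $\xi$ is centered Gaussian with covariance $\Gamma=U^\top\diag(\sigma_j^2)U$. Let $f(y)=(|y|-2\lambda)_+^2$ and $\nu=\nu(\lambda)$. The function $y^2-f(y)$ is $4\lambda$-Lipschitz. Hence, for $k$-sparse $x$,
\begin{equation}\label{mean}
\EE_\theta\Xi-\EE_0\Xi\geq\|x\|^2-4\lambda\sqrt k\,\|x\| .
\end{equation}

We turn to the variance. A standard Gaussian variable $g$ satisfies $\EE(|g|-s)_+^2\leq e^{-s^2/2}$ for $s\geq0$. Thus $\EE f'(\xi_i)^2\leq4\Gamma_{ii}e^{-2\lambda^2/\Gamma_{ii}}$. Gebelein's inequality \cite{Geb} states that the correlation between functions of two jointly Gaussian variables is at most, in absolute value, that of the variables themselves. Since $f'$ is odd, we obtain
$$\sum_{i,l}\Gamma_{il}\,\EE f'(\xi_i)f'(\xi_l)\leq4\sum_{i,l}\Gamma_{il}^2\,e^{-\lambda^2/\Gamma_{ii}}e^{-\lambda^2/\Gamma_{ll}}
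\leq4\sum_i(\Gamma^2)_{ii}\,e^{-2\lambda^2/\Gamma_{ii}} .$$
In the sum $(\Gamma^2)_{ii}=\sum_jU_{ji}^2\sigma_j^4$, the indices with $\sigma_j^2<\Gamma_{ii}/2$ contribute at most $\Gamma_{ii}^2/4\leq(\Gamma^2)_{ii}/4$. The other indices satisfy $e^{-2\lambda^2/\Gamma_{ii}}\leq e^{-\lambda^2/\sigma_j^2}$. Therefore
$$\sum_i(\Gamma^2)_{ii}\,e^{-2\lambda^2/\Gamma_{ii}}\leq\frac43\sum_{i,j}U_{ji}^2\sigma_j^4e^{-\lambda^2/\sigma_j^2}=\frac43\nu^2 .$$
With $f'$ applied coordinatewise, this proves $\EE\|\Gamma^{1/2}f'(\xi)\|^2\leq9\nu^2$. As $f'$ is $2$-Lipschitz, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{var}
\mathrm{Var}_\theta(\Xi)\leq\EE\|\Gamma^{1/2}f'(x+\xi)\|^2\leq(3\nu+2\sigma_n\|x\|)^2 .
\end{equation}
Considering separately $\lambda\geq\sigma_n$ and $\lambda<\sigma_n$, we also have
\begin{equation}\label{Qlow}
\sigma_n^2\leq2(k\lambda^2+\nu).
\end{equation}
The claims on the level and the power follow from (\ref{mean}), (\ref{var}), (\ref{Qlow}) and Chebyshev's inequality. Optimizing in $\lambda$ gives $\sup_U\rho_k^2(U)\leq CQ_k$, and (\ref{cms}) concludes the proof. \hfill$\square$

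\subsubsection{Proof of Theorem \ref{rand}}

We use Proposition 2 of \cite{LLM}. It states that, for independent Gaussian variables with means $\mu_j$ and variances $s_j^2$, the level-$\alpha$ test based on the sum of squares has power above $1-\beta$ as soon as
\begin{equation}\label{chi}
\sum_j\mu_j^2\geq C\Big(\sum_js_j^4\Big)^{1/2}.
\end{equation}
We claim that, with probability at least $1-e^{-m}$, all $k$-sparse $x$ satisfy
\begin{equation}\label{rip}
\sum_jw_j(Ux)_j^2\geq\frac{\|x\|^2}{2n}\sum_jw_j\qquad\mbox{for }w=(\bar\omega_j)\mbox{ and for }w=(\bar\omega_j^2).
\end{equation}
If $D_k=n$, the weights are constant and this is trivial. Otherwise $s:=\sum_jw_j\geq4000\,m\max_jw_j$, and we follow the net argument of \cite{BDDW}.

For a standard Gaussian vector $g$ and $y>0$, Lemma 1 of \cite{LM} gives
$$\PP\Big(\Big|\sum_jw_jg_j^2-s\Big|>2\|w\|\sqrt y+2y\max_jw_j\Big)\leq2e^{-y}.$$
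For $y=8m$ the threshold is at most $s/10$. The same argument applies to the weights $(1,\dots,1)$. For a fixed unit vector $x$, the vector $Ux$ has the law of $g/\|g\|$. Hence
$$\Big|\sum_jw_j(Ux)_j^2-\frac sn\Big|\leq\frac{2s}{9n}$$
outside an event of probability $4e^{-8m}$.

Take a $1/4$-net of the unit sphere in each $k$-dimensional coordinate subspace. This requires at most $9^ke^m\leq e^{4m}$ points in all. The supremum of the absolute value of a quadratic form on a sphere is at most twice its maximum on such a net. So (\ref{rip}) fails with probability at most $8e^{-4m}\leq e^{-m}$.

Assume (\ref{rip}). The variables $\bar\omega_jY_j$ have variances $\bar\omega_j^2/\omega_j\leq\bar\omega_j$, and their squared means add up to at least $\bar F^2\|\theta\|^2/(2n)$. By (\ref{chi}), $\Phi_\alpha^{(1)}$ has the required power when $\|\theta\|^2\geq Cn/\bar F$.

The test $\Phi_\alpha^{(2)}$ has level $\alpha$ by Gaussian concentration and a union bound. If $J$ contains the support of $x$, the range of $\Pi_J$ contains $\mu=\EE_\theta Z$. Then $\|\Pi_JZ\|\geq\ps Z\mu/\|\mu\|$, and the right-hand side has law $\mathcal N(\|\mu\|,1)$. Since $\|\mu\|^2=\sum_j\omega_j\theta_j^2\geq\bar S\|\theta\|^2/(2n)$, the result follows. \hfill$\square$

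\subsubsection{Proof of Corollary \ref{reg}}

The upper bound is Theorem \ref{rand}. For the lower bound, take $D=D_k$, so that $m\leq D\leq4001m$, and $\tau=A\omega_D$. Then
$$\sum_{j\leq D}\ln(1+\omega_j/\tau)\leq D\int_0^1\ln(1+K^2u^{-2t}/A)\,du\leq m/45$$
if $A=A(K,t)$ is large enough. Moreover $\tau\sqrt m\leq A\omega_D\sqrt D\leq A\bar F$. Apply Theorem \ref{low} with $I_2=\emptyset$, and use (\ref{Rmin}) with $S(I_1)\leq\bar S$ and $F(I_1)\leq\bar F$. \hfill$\square$

\subsection{Proof of the rates for ill-posed problems}

\subsubsection{Proof of Theorem \ref{mild}}

\emph{The worst basis.} By Theorem \ref{worst}, we have to show that $Q_k\asymp\Psi$. Put $u=\sqrt n/k$. The choice $\lambda^2=2n^{2t}\ln(1+u)$ gives $Q_k\leq3\Psi$. Conversely, at least $n/2$ variances are at least $s=(n/2)^{2t}$. With $y=\lambda^2/(2s)$,
$$k\lambda^2+\nu(\lambda)\geq sk\big(2y+ue^{-y}/\sqrt2\big)\geq sk\ln(1+u)/\sqrt2 .$$
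The last inequality is clear if $2y\geq\ln(1+u)$, and otherwise follows from $u/\sqrt{1+u}\geq\ln(1+u)$.

\medskip\noindent\emph{Upper bounds in the table.} We have $D_k\asymp m$ and $\ln(en/D_k)\asymp\ln(en/k)$. Therefore
$$\bar F^2\asymp n^{1-4t}\ \ (t<1/4),\qquad\bar F^2\asymp\ln(en/k)\ \ (t=1/4),\qquad\bar F^2\asymp m^{1-4t}\ \ (t>1/4).$$
For $t=1/2$ we also have $\bar S\asymp\ln(en/k)=m/k$. All the upper bounds now follow from Theorems \ref{worst} and \ref{rand}. Since $\Psi\leq n^{2t+1/2}$, the first three lines of the table are of order $\Psi\wedge(n/\bar F)$.

\medskip\noindent\emph{Lower bound for $t<1/2$.} Take $D$ and $\tau$ as in the proof of Corollary \ref{reg}, so that $n/(\tau\sqrt m)\geq cn/\bar F$. Put $L=\ln(e+u)$ and $\ell=nL^{-1/(1-2t)}$. Let $I_1$ consist of the indices $j>D$ with $j\leq\ell$, and $I_2$ of those with $j>\ell$.

We have $S(I_1)\leq Cn^{1-2t}/L$ and $F(I_1)\leq\bar F$. By (\ref{Rmin}), $R_k(I_1)\geq c\,(\Psi\wedge(n/\bar F))$.

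Next, $S(I_2)\leq n^{1-2t}/(1-2t)$ and $F(I_2)\leq n^{1/2-2t}L^p$, where $p=2t/(1-2t)$. By monotonicity in $S$ and $F$,
$$R_k(I_2)\geq(1-2t)\,n^{2t}k\ln\Big(1+\frac u{\ln^p(e+u)}\Big)\geq c\Psi .$$
Indeed, the ratio of this logarithm to $\ln(1+u)$ is positive and continuous on $(0,\infty)$, and tends to $1$ at both ends. Theorem \ref{low} gives the result.

\medskip\noindent\emph{Lower bound for $t>1/2$.} Take $D=n$ and $\tau=Am^{-2t}$. Then
$$\sum_j\ln(1+\omega_j/\tau)\leq m\,A^{-1/(2t)}\int_0^\infty\ln(1+v^{-2t})\,dv .$$
The integral is finite, so (\ref{budget}) holds for $A$ large. Theorem \ref{low} gives $\rho_k^2(U)\geq cnm^{2t-1/2}$.

\medskip\noindent\emph{Lower bound for $t=1/2$.} Put $\Lambda=\ln(en)$. Corollary \ref{reg} gives $\rho_k^2(U)\geq cn(\sqrt m\wedge(k/\Lambda))$. This suffices if $k\geq\Lambda^3$ or if $n$ is bounded. Assume therefore that $k\leq\Lambda^3$ and that $n$ is large, depending on $\alpha$ and $\beta$. We use a preliminary round of resampling, which is carried out in the Appendix.

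\begin{lemma}\label{pairs}
There are absolute constants $n_0$ and $C_0$ with the following property. Let $n\geq n_0$, let $U$ be orthogonal, and put $T=\diag(j^{-1/2})U$. There exists a symmetric, $2$-sparse random unit vector $y$ such that, with $V=\sqrt n\,Ty$,
$$\PP(y_i\neq0)\leq4/n,\qquad\EE V_j^2\leq4/j,\qquad\|V\|^2\leq16\Lambda ,$$
and such that, for all integers $1\leq d\leq\Lambda^5$ and all $0<\delta\leq2^{-14}$,
\begin{equation}\label{paircosh}
\EE\cosh\Big(\delta\sum_{j\geq d}V_j\tilde V_j\Big)-1\leq\frac{C_0\delta^2}d .
\end{equation}
\end{lemma}

If $k\in\{2,3\}$, apply Lemma \ref{second} to $\theta=\sqrt{\delta n}\,Uy$, using (\ref{paircosh}) with $d=1$ and a small constant $\delta$. This gives $\rho_k^2(U)\geq cn$.

If $k\geq4$, put
$$q=\lfloor k/4\rfloor,\quad N=\lfloor n^{1/4}\rfloor,\quad D=\lceil k\Lambda\rceil,\quad
\delta=\delta_1\Big(1\wedge\frac{\sqrt D}k\Big),\quad a^2=\frac{\delta n}8,\quad\tau=\frac{AN}{nD}.$$
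We choose first a large constant $A$ and then a small constant $\delta_1\leq2^{-14}$. For large $n$ we have $q\leq N$ and $D+1\leq\Lambda^5\leq n$, and $h=q\ln(eN/q)$ lies between $D/40$ and $D$.

Draw independent copies $y^{(1)},\dots,y^{(N)}$ of $y$, and let $U'$ have columns $Uy^{(i)}$. Outside an event of probability $16N^2/n\leq1/4$, the $y^{(i)}$ have disjoint supports, so these columns are orthonormal. We check the conditions of Lemma \ref{core}.
\begin{itemize}
\item[(i)] We have $\EE w_j\leq4N/(nj)$. By Jensen's inequality, the left-hand side has expectation at most $D\int_0^1\ln(1+4/(Av))\,dv$, which is at most $h/60$ for $A$ large.
\item[(ii)] The left-hand side is at most $A\delta k/\sqrt D\leq A\delta_1$, which is at most $\eta$ for $\delta_1$ small.
\item[(iii)] Use (\ref{paircosh}) with $d=D+1$ off the diagonal, and $\|V\|^2\leq16\Lambda$ on the diagonal. The left-hand side has expectation at most $C_0\delta_1^2+\Lambda^6(en)^{1/1024}/N$. This is at most $\eta^2/4$ for $\delta_1$ small and $n$ large.
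\end{itemize}
By Markov's inequality, (i) and (iii) each fail with probability at most $1/4$. So some realization meets all the requirements. A combination of $2q$ of the $y^{(i)}$ is $k$-sparse, and Lemma \ref{core} gives
$$\rho_k^2(U)\geq qa^2/4\geq cn(k\wedge\sqrt D)\geq cn(k\wedge\sqrt m).$$
This completes the proof of Theorem \ref{mild}. \hfill$\square$

\subsubsection{Proof of Theorem \ref{severe}}

By (\ref{Qlow}), $\sigma_n^2/2\leq Q_k\leq\nu(0)\leq C\sigma_n^2$. Theorem \ref{worst} then gives the first assertion.

\medskip\noindent\emph{Lower bound.} The span of any $k$ columns of $U$ contains a unit vector $v$ whose first $k-1$ coordinates vanish. Lemma \ref{second}, applied to $\theta=\pm c\sigma_kv$ with a uniform sign, gives $\rho_k^2(U)\geq ce^{2\gamma k}$.

Now take $D=n$ and $\tau=e^{-2\gamma p}$ with $p>0$. There is a constant $C_\gamma$ such that
$$\sum_{j\geq1}\ln(1+e^{2\gamma(p-j)})\leq C_\gamma(1+p^2).$$
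If $m\geq90C_\gamma$, then (\ref{budget}) holds for $p^2=m/(90C_\gamma)$, and Theorem \ref{low} gives
$$\rho_k^2(U)\geq cne^{2\gamma p}/\sqrt m\geq cne^{\gamma p}.$$
If $m<90C_\gamma$, then $n\leq e^m$ is bounded and the first bound suffices.

\medskip\noindent\emph{Upper bound.} Put $p=\lceil\sqrt m\rceil$ and $D=k+p$. If $D>n$, the first assertion suffices. Assume $D\leq n$. The span of $k$ given columns of a random basis is distributed as the range of an $n\times k$ standard Gaussian matrix $G$. Let $G_D$ consist of the first $D$ rows of $G$. For $D\geq k\geq2$, its least singular value satisfies
$$\PP\big(s_{\min}(G_D)\leq\varepsilon\big)\leq\Big(\frac{e\sqrt D\,\varepsilon}{D-k+1}\Big)^{D-k+1};$$
see \cite{ChD} and \cite[Proposition A.3]{HMT}. Here $\sqrt D\leq p+1$, so this probability is at most $e^{-4m}$ for $\varepsilon=e^{-1-4p}$. By Gaussian concentration, the operator norm of $G$ exceeds $2\sqrt n+\sqrt{8m}$ with probability at most $e^{-4m}$, and this threshold is at most $5\sqrt n$.

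A union bound over the supports shows that, with probability at least $1-e^{-m}$, every $\theta=Ux$ with $x$ $k$-sparse satisfies
$$\sum_{j\leq D}\theta_j^2\geq\frac{\varepsilon^2\|\theta\|^2}{25n}.$$
Apply (\ref{chi}) to $Y_1,\dots,Y_D$. Since $(\sum_{j\leq D}\sigma_j^4)^{1/2}\leq Ce^{2\gamma D}$, we get $\rho_k^2(U)\leq Cne^{2\gamma k+(2\gamma+8)p}$. \hfill$\square$

\section{Appendix}

{\bf Proof of Lemma \ref{pairs}.}
Let $x$ be uniform on the $2n$ signed coordinate vectors. Apply Lemma \ref{resample} with
$$P=\sqrt n\,T,\qquad v_j=1/j,\qquad\tau_j=16\big(\ln(ej)/\Lambda\big)^{3/4}\leq16 .$$
Comparison with an integral gives $H\leq\sum_j(j\tau_j)^{-1}\leq\Lambda/4$. Property (a), with $\varphi=\ln(n+1)\mathbf 1_{x'=\pm x}$, shows that for large $n$
$$\PP(x'=\pm x)\leq\frac{\Lambda/8+\ln2}{\ln(n+1)}\leq\frac14 .$$
By (c) and Markov's inequality, the event
$$\Big\{x'\neq\pm x,\ \sum_j(Pz)_j^2/\tau_j\leq2\Lambda\Big\}$$
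thus has probability at least $1/2$. It is invariant under the exchange of $x$ and $x'$. Let $y$ have the law of $z/\sqrt2$ given this event. Then $y$ is a symmetric $2$-sparse unit vector with $\PP(y_i\neq0)\leq4/n$. By construction and by (b),
\begin{equation}\label{two}
\sum_jV_j^2/\tau_j\leq\Lambda,\qquad\EE e^{\ps vV}\leq2\exp\Big(\sum_j\tau_jv_j^2\Big)\quad\mbox{for all }v\in\R^n.
\end{equation}
In particular $\|V\|^2\leq16\Lambda$.

For every $v$ we have $\EE\ps vy^2\leq\sum_iv_i^2\,\PP(y_i\neq0)\leq4\|v\|^2/n$. Hence $\EE VV^\top\preceq4\,\diag(1/j)$. This gives $\EE V_j^2\leq4/j$ and, for every real $\ell\geq1$,
\begin{equation}\label{tailvar}
\EE\Big(\sum_{j\geq\ell}V_j\tilde V_j\Big)^2\leq16\sum_{j\geq\ell}j^{-2}\leq\frac{32}\ell .
\end{equation}

It remains to bound the tails of $X=\sum_{j\geq d}V_j\tilde V_j$. Fix $u\geq1$ and put $\ell=de^u$, $p=\ln(ed)$ and $s=\ln(e\ell)=u+p$. Write $X=X'+X''$, where $X'$ collects the indices $j<\ell$. By (\ref{tailvar}),
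$$\PP(|X''|>u)\leq32e^{-u}/d .$$
The first part of (\ref{two}) gives
$$\sum_{j<\ell}\tau_j\tilde V_j^2\leq\Lambda\max_{j\leq\ell\wedge n}\tau_j^2\leq b:=256\big(s\wedge s^{3/2}\Lambda^{-1/2}\big).$$
The second part, applied conditionally on $\tilde V$, then gives $\PP(|X'|>u)\leq4e^{-u^2/(4b)}$.

Let $K_0=4096$. We claim that $u^2/(4b)\geq u/K_0+p$. If $u\geq K_0p$, then $b\leq512u$, so $u^2/(4b)\geq2u/K_0\geq u/K_0+p$. If $1\leq u<K_0p$, then
$$\frac{u^2}{4b}\geq\frac{\sqrt\Lambda}{1024\,((K_0+1)p)^{3/2}}\geq2p\geq\frac u{K_0}+p$$
for large $n$, because $p\leq1+5\ln\Lambda$. Altogether,
$$\PP(|X|>2u)\leq\frac{36}d\,e^{-u/K_0}\qquad\mbox{for all }u\geq1 .$$
Combined with $\EE X^2\leq32/d$, this yields $\EE[X^2\cosh(X/(4K_0))]\leq C_0/d$ for an absolute constant $C_0$. For $\delta\leq2^{-14}=1/(4K_0)$ we have $\cosh(\delta X)-1\leq\delta^2X^2\cosh(X/(4K_0))$, and (\ref{paircosh}) follows. \hfill$\square$

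\end{document}
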